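# Joint Activity Detection and Channel Estimation with Short Signatures: Exact Search Cost, Exact Degree and a Circuit Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas must identify $S$ active devices among $N$, and estimate their channels, from Gaussian signatures of length $L$. We study the computation needed when $L$ permits identification but is below the length $L_*$ at which devices can be tested one at a time. We assume i.i.d. Rayleigh fading, a fixed total signal-to-noise ratio, $L\propto S$, $M\propto\log(N/S)\to\infty$ and $M=o(S)$. A sequential decoder finds all but $o(S)$ active devices, and asymptotically matches the oracle channel estimate, in time
$$\exp\{(1+o(1))\,M[L_*-L-L\log(L_*/L)]\}.$$
This exponent is optimal among search receivers, a model of backtracking and dynamic programming in which each state depends on few signatures. With a smaller exponent they find only $o(S)$ active devices. For $S=N^{o(1)}$ we prove two further results. Constant-depth circuits need at least half of this exponent to name one active device, whereas polynomial size suffices above $L_*$. The least mean squared error of activity estimators of coordinate degree $D$ falls from trivial to negligible at $D=x_*S$, for an explicit $x_*$. The lower bounds use no complexity conjecture. The detection results extend to binary sparse linear regression.

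**Index Terms:** Massive IoT connectivity, phase transitions, computation-estimation tradeoffs, sequential decoding, low-degree estimation, constant-depth circuits.

## I. Introduction

In a massive Internet of Things (IoT) network, a few devices wake up in each coherence block and send their signature sequences. The base station (BS) then performs joint activity detection and channel estimation (JADE). Both signature symbols and computing time are scarce, so a designer needs to know the rate at which one can be exchanged for the other.

Jiang, Shi, Zhang and Letaief [1] raised this question for group sparse estimation. They related the signature length, the accuracy and an upper bound on the iteration count of a smoothed convex program. That analysis concerns one family of estimators. It leaves open how much computation a given signature length *requires*. This paper answers the question for two broad classes of receivers and gives a lower bound for a third.

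### A. Related Work

Time-data tradeoffs for convex estimators were developed in [2], [3]. Rank-aware pursuits [4], [5] and covariance-based detectors [6], [7] use multiple antennas to shorten the signatures. Limits without computational constraints follow from information densities [8], and in binary sparse regression they are of all-or-nothing type [9].

Less is known between the information limit and the threshold of efficient methods. For sparse regression, Gamarnik and Zadik [10] found a barrier in the overlap landscape, closely related to our function $\Delta$. Bandeira et al. [11] located the detection threshold for polynomials of degree $o(S)$. For sparse and tensor PCA, tradeoffs inside the hard phase are known up to constant or logarithmic factors in the exponent [12], [13]. We know of no earlier result for JADE or sparse regression that gives the leading constant of the search cost or of the degree throughout the hard phase.

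Several ideas are borrowed. Our algorithm is a sequential decoder in the tradition of [14], [15], with a covariance likelihood [6] as its metric. The search model is in the spirit of [16]. Low-degree estimation is due to Schramm and Wein [17], and coordinate degree is studied in [18], [19]. The lower bounds adapt Rossman's bottleneck argument for subgraph detection [20], [21], which follows a computation while a planted object is inserted in pieces. We replace subgraph counts by information densities. For circuits we measure progress by polynomial degree, which allows $S\gg\log N$.

### B. Applications in IoT Systems

The results give the price of short signatures. For a search receiver, saving a small fraction $\delta$ of $L_*$ costs about $\exp(\delta^2ML_*/2)$ steps. The regime $S=N^{o(1)}$ is natural in unsourced access, where the signatures are indexed by messages.

### C. Contributions

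Under the scaling (1) below, we obtain the following.

- We compute the information that the received signal carries about every subset of the active signatures (Proposition 1).
- We determine the exact cost exponent of search receivers, and attain it with an explicit algorithm (Theorem 1).
- For $S=N^{o(1)}$, we prove that constant-depth circuits need size $N^{\Omega(S)}$ in the hard phase and polynomial size above it (Theorem 2).
- For $S=N^{o(1)}$, we determine to leading order the coordinate degree needed to estimate the activity pattern (Theorem 3).

*Notations:* Logarithms are natural, and $\psi(t)=t-\log(1+t)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A set subscript selects columns of a signature matrix or rows of a channel matrix. "W.h.p." means with probability tending to one. Constants $C,c>0$ may depend on the fixed parameters.

## II. System Model and Problem Formulation

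### A. System Model

The signature book $Q=[q_1,\dots,q_N]\in\mathbb C^{L\times N}$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The active set $\mathcal S$ is a uniformly random $S$-subset of $[N]$, with indicator vector $a$. The BS knows $Q,S,\sigma$ and observes
$$Y=Q\Theta+\sigma Z\in\mathbb C^{L\times M}.$$
The noise $Z$ and the active rows of $\Theta$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and the other rows vanish. For fixed $\alpha,\beta,\nu>0$, we assume throughout that
$$\Lambda:=\log\frac NS\to\infty,\qquad \frac LS\to\alpha,\qquad \frac M\Lambda\to\beta,\qquad M=o(S),\qquad \sigma^2=\nu S. \tag{1}$$

### B. Problem Analysis

We consider three classes of receivers. In each, the receiver may depend on $Y$ in any measurable way, free of charge. Only its use of the book is restricted.

*1) Search receivers.* Such a receiver has an arbitrary state space and an initial state. From a state $v$ it may *read* any device $j$, which yields a finite, possibly empty, set of successor states determined by $(Y,v,j,q_j)$. Every derivation of a state contains at most $T$ reads, where $T=Se^{o(\Lambda)}$.

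Some states are terminal, and these are totally ordered. A terminal state declares at most $S$ devices. Each of its derivations must read all the declared devices; appending these reads changes no exponent. The output $\hat{\mathcal S}$ is the declaration of the best reachable terminal state, or is empty if there is none. The *cost* is the number of reachable states.

An all-knowing helper may choose the receiver from a fixed family of size $e^{o(S\Lambda)}$, for example to set pruning levels. In a receiver *with joins*, a pair of reachable states may also yield successors, as in meet-in-the-middle algorithms. The bound $T$ then applies to the whole derivation tree.

*2) Constant-depth circuits.* These use NOT gates and unbounded fan-in AND and OR gates. Each input is an arbitrary Boolean function of $(Y,q_j)$ for one $j$. The output is a list of at most $S$ device indices in binary. The size is the number of wires.

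*3) Estimators of coordinate degree $D$.* Each output has the form $\sum_{|U|\le D}h_U(Y,Q_U)$. The functions $h_U$ are arbitrary, but must be square integrable when $Y$ and $Q$ are drawn independently. All polynomials of degree $D$ are included.

## III. Precise Phase Transition Analysis

### A. The Information Profile

We generate the model as follows. Draw the active signatures $X=[x_1,\dots,x_S]$ and channels $H\in\mathbb C^{S\times M}$, and set $Y=XH+\sigma Z$. Independently draw a Gaussian book $Q^\emptyset$ and a uniform injection $\pi:[S]\to[N]$. For $J\subseteq[S]$, obtain $Q^J$ from $Q^\emptyset$ by placing $x_i$ in column $\pi_i$ for each $i\in J$. Then $Q=Q^{[S]}$ and $\mathcal S=\pi([S])$.

For a matrix $V$ with $\ell\le S$ columns, let $p(Y|V)$ be the density of $Y$ given that these columns are $x_1,\dots,x_\ell$. Put
$$\imath(V)=\log\frac{p(Y|V)}{p(Y)}.$$
Let $\mathbb P^0$ be the law under which $X$ and $Y$ are independent, with the same marginals. For every function $G\ge0$ of $(Y,X_J,Q^\emptyset,\pi)$,
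$$\mathbb E[G\mid Y]=\mathbb E^0[Ge^{\imath(X_J)}\mid Y]. \tag{2}$$
Averaging $p(Y|[V,V'])$ over fresh Gaussian columns $V'$ gives $p(Y|V)$. Hence, for such columns,
$$\mathbb P\{\imath([V,V'])-\imath(V)\ge t\mid Y,V\}\le e^{-t}. \tag{3}$$

We also need a computable substitute for $\imath$. Let $s_\ell=S-\ell+\sigma^2$, and let $\tilde p(Y|V)$ be the density with independent columns $\mathcal{CN}(0,VV^*+s_\ell I)$. Set
$$\varphi(V)=\log\frac{\tilde p(Y|V)}{\tilde p(Y)}.$$
This metric treats the undecided devices as white noise.

For $x\in[0,1]$, let $g(x)$ be the positive root of
$$\alpha=(1+\nu-x)g+\frac{xg}{1+g}, \tag{4}$$
and define
$$\Phi(x)=\beta\int_0^x\psi(g(t))\,dt,\qquad \Delta(x)=x-\Phi(x).$$
The root $g$ increases strictly in $x$ and in $\alpha$. Thus $\Delta$ is strictly concave, with $\Delta(0)=0$.

**Proposition 1 (Information Profile).** *There is a sequence $\epsilon_N\to0$ such that the following hold w.h.p.*

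*(a) For all $J\subseteq[S]$, both $\imath(X_J)$ and $\varphi(X_J)$ are within $\epsilon_NS\Lambda$ of $S\Lambda\Phi(|J|/S)$.*

*(b) For all $V$ with at most $S$ columns, $\varphi(V)\le\imath(V)+\epsilon_NS\Lambda$.*

*If $\log S=o(\log N)$, then also:*

*(c) W.h.p., $\imath(X_J)\le S\Lambda\Phi(|J|/S)+\epsilon_N|J|\Lambda$ for all $J\subseteq[S]$.*

*(d) Fix $x$ with $\Delta(x)<0$ and let $J=[\lfloor xS\rfloor]$. There is $\eta>0$ such that, w.h.p., all $K\subseteq J$ satisfy $\imath(X_J)-\imath(X_K)\ge(1+\eta)|J\setminus K|\log N$.*

Part (d) rests on the following lemma. Let $P_K$ be the projector onto the column space of $(X_KX_K^*+s_{|K|}I)^{-1}Y$.

**Lemma 1.** *For each $\delta>0$ there are $\kappa,c,C>0$ such that, for large $N$ and disjoint $K,F\subseteq[S]$ with $1\le|F|\le\kappa S$,*
$$\mathbb P\{\|P_KX_F\|_F^2<(1+g(|K|/S)-\delta)M|F|\}\le Ce^{-cS}+Ce^{-cM|F|}.$$

*Proof.* Appendix A proves both statements. ∎

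If $X_F$ is replaced by fresh columns $X_F'$, the statistic is a Gamma variable, and for $t\ge0$
$$\mathbb P\{\|P_KX'_F\|_F^2\ge(1+t)M|F|\}\le e^{-M|F|\psi(t)}. \tag{5}$$

### B. The Hard Phase

Let $g_*>0$ solve $\psi(g_*)=1/\beta$, and put
$$\alpha_*=(1+\nu)g_*,\qquad L_*=\alpha_*S=(S+\sigma^2)g_*.$$
Then $\Delta'(0)>0$ exactly when $\alpha<\alpha_*$. Let $\alpha_0$ be the value of $\alpha$ at which $\Phi(1)=1$. Strict concavity gives $\alpha_0<\alpha_*$. Standard arguments, which we include for completeness, settle the two outer ranges.

If $\alpha>\alpha_*$, choose $t\in(g_*,g(0))$ and flag device $j$ when
$$\|P_\emptyset q_j\|^2\ge(1+t)M. \tag{6}$$
By Lemma 1, all but $o(S)$ active devices are flagged w.h.p. By (5), the expected number of false alarms is at most $Ne^{-M\psi(t)}=o(S)$.

If $\alpha<\alpha_0$, choose $0<\varepsilon<\Delta(1)$. Under $\mathbb P^0$, any list of $S$ devices computed from $(Y,Q)$ contains $(1-\varepsilon)S$ active ones with probability at most $2^Se^{-(1-\varepsilon)S\Lambda}$. By (2) and (a), this probability also tends to zero under $\mathbb P$.

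We call $\alpha_0<\alpha<\alpha_*$ the *hard phase*.

### C. Computing the Barrier

In the hard phase, $\Delta$ has a unique zero $x_*\in(0,1)$ and a unique maximizer $x_0\in(0,x_*)$. Define
$$E=\Delta(x_0),\qquad E_2=\max_{0\le x\le1/2}\min\{\Delta(x),\Delta(2x)\}.$$
Taking $x=x_0/2$ shows that $E/2\le E_2\le E$.

With $g=g(x)$,
$$\Phi(x)=\beta\Big[\alpha\log\frac{(1+\nu)g}{\alpha}+\alpha-(1+\nu)g+x\psi(g)\Big]. \tag{7}$$
Indeed, the bracket vanishes at $x=0$, and (4) says that its partial derivative in $g$ is zero. Since $g(x_0)=g_*$, we get $E=\beta[\alpha_*-\alpha-\alpha\log(\alpha_*/\alpha)]$. Equivalently,
$$ES\Lambda=(1+o(1))\,M\Big[L_*-L-L\log\frac{L_*}{L}\Big]. \tag{8}$$

## IV. Sharp Computation and Estimation Trade-offs

### A. The Exact Cost of Search

Let $\delta_N\to0$ slowly enough that $\delta_N\ge\epsilon_N$.

**Algorithm 1 (Sequential JADE).**

1. Set $\mathcal L_0=\{\emptyset\}$.
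2. For $\ell=1,\dots,S$, extend each member of $\mathcal L_{\ell-1}$ by one device in every possible way. Let $\mathcal L_\ell$ consist of the resulting sets $U$ with $\varphi(Q_U)\ge S\Lambda[\Phi(\ell/S)-\delta_N]$.
3. Output any $\hat{\mathcal S}\in\mathcal L_S$. Set $\hat\Theta_{\hat{\mathcal S}}=(Q_{\hat{\mathcal S}}^*Q_{\hat{\mathcal S}}+\sigma^2I)^{-1}Q_{\hat{\mathcal S}}^*Y$, with all other rows zero.

Let $\Theta^{\rm or}$ be the estimate of step 3 with $\mathcal S$ in place of $\hat{\mathcal S}$. It is the minimum mean squared error estimate when the activity is known.

**Theorem 1 (Exact Search Exponent).** *Assume (1) and $\alpha_0<\alpha<\alpha_*$.*

*(i) W.h.p., Algorithm 1 uses at most $e^{(E+o(1))S\Lambda}$ real arithmetic operations and returns*
$$|\hat{\mathcal S}\setminus\mathcal S|=|\mathcal S\setminus\hat{\mathcal S}|=o(S),\qquad\|\hat\Theta-\Theta^{\rm or}\|_F^2=o(SM).$$
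*Its detector is a search receiver whose cost obeys the same bound.*

*(ii) Fix $\varepsilon>0$. For every search receiver,*
$$\mathbb P\{\text{cost}\le e^{(E-\varepsilon)S\Lambda}\ \text{ and }\ |\hat{\mathcal S}\cap\mathcal S|\ge\varepsilon S\}\to0.$$
*With joins, the same holds with $E_2$ in place of $E$.*

*Proof.* See Appendix B. ∎

### B. Receivers with Constant Parallel Time

**Theorem 2 (Circuit Lower Bound).** *Assume (1) and $\log S=o(\log N)$. Fix a depth $d$ and $\varepsilon>0$.*

*(i) If $\alpha_0<\alpha<\alpha_*$, the list output by any depth-$d$ circuit of size at most $e^{(E_2-\varepsilon)S\Lambda}$ contains no active device, w.h.p.*

*(ii) If $\alpha>\alpha_*$, a constant-depth circuit of size polynomial in $N$ names an active device w.h.p.*

*Proof.* See Appendix C. ∎

Here a single gate may depend on the whole book. There is no counterpart of the restriction $T$.

### C. The Exact Degree

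**Theorem 3 (Phase Transition in the Degree).** *Assume (1), $\log S=o(\log N)$ and $\alpha_0<\alpha<\alpha_*$. Let $D/S\to x$. Over estimators $\hat a$ of coordinate degree $D$,*
$$\inf_{\hat a}\frac{\mathbb E\|\hat a-a\|^2}{S}\longrightarrow\begin{cases}1,&x<x_*,\\0,&x>x_*.\end{cases}$$
*If $x<x_*$, every channel estimator of coordinate degree $D$ also has $\mathbb E\|\hat\Theta-\Theta\|_F^2\ge(1-o(1))SM$.*

*Proof.* See Appendix D. ∎

### D. Discussion

In the hard phase, and on the scales of Theorems 1 and 3, extra computation does not improve accuracy gradually. The detector is useless below a critical budget and almost perfect above it. What varies continuously is the critical budget as a function of the signature length.

The detection arguments use only the independence of the signatures, the concavity of $\Delta$ and Proposition 1. They therefore transfer to other channels.

**Corollary 1 (Binary Sparse Regression).** *Let $Q$ and $Z$ be real standard Gaussian, and let $Y=\sum_{j\in\mathcal S}q_j+\sigma Z\in\mathbb R^L$. Suppose that $S,\Lambda\to\infty$, $\sigma^2=\nu S$ and $L/(S\Lambda)\to\alpha$, where*
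$$2/\log(1+1/\nu)<\alpha<2(1+\nu).$$
*Then the activity statements of Theorems 1, 2(i) and 3 hold, the last two when $\log S=o(\log N)$, with*
$$\Phi(x)=\frac\alpha2\log\frac{1+\nu}{1+\nu-x}.$$
*The logarithm of the optimal search cost is $(\tfrac12+o(1))[L_*-L-L\log(L_*/L)]$, where now $L_*=2(S+\sigma^2)\Lambda$.*

*Proof.* Here $p(Y|V)$ is an explicit Gaussian density, so we take $\varphi=\imath$. Let $K\subseteq J$ and $f=|J\setminus K|$. Then $\imath(X_J)-\imath(X_K)$ is distributed as
$$\frac L2\log\frac{s_{|K|}}{s_{|J|}}+\sqrt{f/s_{|K|}}\,\sum_{k=1}^L\zeta_k\zeta_k',$$
with independent standard normal $\zeta_k,\zeta_k'$. For $\delta\le1$ and $r\ge f$, Bernstein's inequality bounds the probability of a deviation $\delta r\Lambda$ by $2e^{-c\delta^2r\Lambda}$. Union bounds give (a) with $r=S$, and (c) and (d) with $r=f$. Finally, $\Delta$ is maximal at $x=1+\nu-\alpha/2$. ∎

The lower bounds concern the three stated classes, and not all algorithms. Convex programs and message passing combine all $N$ signatures in one quantity, so they are not search receivers. Degree is the customary proxy for such methods.

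## V. Numerical Results

We evaluate the limiting formulas at $\beta=1$ and $\nu=0.1$. The hard phase is approximately $1.38<L/S<2.36$. Exhaustive search has exponent $1$.

| $L/S$ | 1.5 | 1.8 | 2.0 | 2.2 |
|---|---|---|---|---|
| $E$ | 0.18 | 0.073 | 0.029 | 0.0056 |

At $L/S=2$ we have $E_2\approx0.025$ and $x_*\approx0.45$. The circuit bound is then much closer to $E$ than the general estimate $E/2$ suggests.

## VI. Conclusions

Under (1), one concave function describes the hard phase of JADE. Its maximum is the exact search exponent (8). For $S=N^{o(1)}$, its positive zero is the critical coordinate degree per active device, and its values also give a circuit lower bound. The exact circuit exponent, unequal received powers, and the degree threshold for $S=N^\theta$ remain open.

## Appendix A: Proofs of Proposition 1 and Lemma 1

We use three standard tools. A 1-Lipschitz function of i.i.d. $\mathcal{CN}(0,1)$ variables deviates from its mean or median by $t$ with probability at most $2e^{-t^2}$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Weighted sums of independent exponential variables obey Bernstein's inequality. We also use the following.

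**Fact 1** ([22], [23]). *Let $V$ be an $L\times\ell$ standard complex Gaussian matrix, with $L/S\to\alpha$ and $\ell/S\to x$. For $s>0$, let $g>0$ solve $\alpha=sg+xg/(1+g)$. Then, in probability, $\operatorname{tr}(VV^*+sSI)^{-1}\to g$ and*
$$\tfrac1S\log\det(VV^*/S+sI)\to\alpha\log(\alpha/g)+x\log(1+g)-\alpha+sg.$$

### 1) Parts (a)–(c)

W.h.p., $\|X\|,\|H\|\le C\sqrt S$ and $\|Y\|\le CS$. For $|J|=\ell\ge0$, let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $X_JX_J^*$. Let $t_1,\dots,t_M\ge\nu S$ be those of
$$\Sigma_J=H_{J^c}^*H_{J^c}+\sigma^2I.$$

*Step 1: the interference is almost white.* The quantity
$$h=\Big[\sum_m\big(\sqrt{t_m-\sigma^2}-\sqrt{S-\ell}\big)^2\Big]^{1/2}$$
is 1-Lipschitz in $H_{J^c}$. It vanishes for $\ell=S$. Otherwise,
$$\mathbb Eh^2\le\frac{\mathbb E\|H_{J^c}^*H_{J^c}-(S-\ell)I\|_F^2}{S-\ell}=M^2.$$
So w.h.p. $h\le M+\sqrt S$ for all $2^S$ sets $J$. By Cauchy–Schwarz,
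$$\max_J\sum_m|t_m-s_\ell|\le C\sqrt{SM}\,(M+\sqrt S)=o(SM). \tag{9}$$

*Step 2: a spectral statistic.* For $\ell\ge1$ and $t\ge\nu S$, put
$$e_k(t)=\frac{\lambda_k-\ell}{t+\ell},\qquad F_J(t)=\sum_k\psi(e_k(t)).$$
When $\|X_J\|\le C\sqrt S$, all $e_k$ lie in $[-1/(1+\nu),C]$. At most $\ell$ of the $\lambda_k$ are nonzero, so
$$\sum_ke_k(t)^2\le C\ell,\qquad |F_J'(t)|\le C\ell/S. \tag{10}$$
We claim that w.h.p., uniformly in $J$,
$$F_J(s_\ell)=S\Phi(\ell/S)/\beta+o(\ell). \tag{11}$$

Cap the singular values of $X_J$ at $C\sqrt S$, which w.h.p. changes nothing. Then $F_J(s_\ell)$ is $C\sqrt{\ell/S}$-Lipschitz in $X_J$. It deviates from its median by $\delta\ell$ with probability at most $2e^{-c\delta^2\ell S}$, which survives a union bound over the at most $S^\ell$ sets of each size.

It remains to identify the median along subsequences with $\ell/S\to x$. If $x>0$, then $\sum_ke_k(s_\ell)=o(S)$ in probability, and Fact 1 with (7) gives (11). If $x=0$, the $\ell$ nonzero eigenvalues are $(1+o(1))L$, and the zero eigenvalues contribute $O(\ell^2/S)$. Hence $F_J(s_\ell)/\ell\to\psi(\alpha/(1+\nu))=\Phi'(0)/\beta$. This proves (11).

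*Step 3: an auxiliary likelihood ratio.* Condition on $X_J$ and $\Sigma_J$. In the eigenbases of $X_JX_J^*$ and $\Sigma_J$, the entries of $Y$ are independent $\mathcal{CN}(0,\lambda_k+t_m)$. Let $r(Y|\Sigma_J)$ be the Gaussian density with variances $\ell+t_m$ instead. It does not involve $X_J$. Define
$$\varphi_J^\sharp=\log\frac{p(Y|X_J,\Sigma_J)}{r(Y|\Sigma_J)}=\sum_mF_J(t_m)+\sum_{k,m}e_k(t_m)(\xi_{km}-1),$$
where the $\xi_{km}$ are independent standard exponentials.

By (9)–(11), the first sum is $S\Lambda\Phi(\ell/S)+o(\ell\Lambda)$. Let $n\in\{\ell,S\}$ and $\delta\le1$. By (10), when $\|X_J\|\le C\sqrt S$, the second sum exceeds $\delta Mn$ in absolute value with conditional probability at most $2e^{-c\delta^2Mn}$.

Since $X_J$ and $\Sigma_J$ are independent,
$$\mathbb E\,e^{\imath(X_J)-\varphi_J^\sharp}=\mathbb E\int\frac{p(y|X_J)}{p(y)}\,r(y|\Sigma_J)\,dy=1.$$
So $\imath(X_J)\le\varphi_J^\sharp+\delta Mn$, except with probability $e^{-\delta Mn}$.

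Take $n=S$ and a union bound over $2^S$ sets. This gives the upper bound on $\imath$ in (a), and the two-sided estimate of (a) for $\varphi_J^\sharp$. If $\log S=o(\log N)$, then $\log S=o(M)$. Taking $n=\ell$ and a union bound over $S^\ell$ sets then gives (c). In both cases we let $\delta\to0$ slowly.

*Step 4: comparison with $\varphi$.* Suppose $\|y\|\le CS$ and $t\ge\nu S$. For any $V$, the log-density of $\mathcal{CN}(0,VV^*+tI)$ at $y$ has $t$-derivative bounded by $L/t+\|y\|^2/t^2\le C$. Therefore, for every $\Sigma\succeq\sigma^2I$ with eigenvalues $t_m$,
$$|\log p(Y|V,\Sigma)-\log\tilde p(Y|V)|\le C\sum_m|t_m-s_\ell|. \tag{12}$$
The same bound compares $r(Y|\Sigma)$ with $\tilde p(Y)$. By (9), $\varphi(X_J)=\varphi_J^\sharp+o(SM)$, which proves (a) for $\varphi$.

Next, $p(Y|V)=\mathbb E_\Sigma\, p(Y|V,\Sigma)$, and the bound (9) holds for $\Sigma$ with probability at least $1/2$. So (12) gives, for every $V$,
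$$\log p(Y|V)\ge\log\tilde p(Y|V)-o(SM).$$
Also $\mathbb E[p(Y)/p(Y|\Sigma_\emptyset)]=1$. Hence w.h.p.
$$\log p(Y)\le\log p(Y|\Sigma_\emptyset)+S\le\log\tilde p(Y)+o(SM).$$
Subtracting proves (b). The lower bound on $\imath$ in (a) follows from (b). ∎

### 2) Lemma 1

Write $f=|F|$, $g=g(|K|/S)$, $A=(X_KX_K^*+s_{|K|}I)^{-1}$ and $Y'=Y-X_FH_F$. The pair $(A,Y')$ is independent of $(X_F,H_F)$, and $\|A\|\le1/(\nu S)$.

For small $\delta$ and sufficiently small $\kappa$, the following hold except with probability $Ce^{-cS}$:
$$|\operatorname{tr}A-g|\le\delta,\qquad\|\Sigma_{K\cup F}-s_{|K|}I\|\le\delta\nu S,\qquad\|X_F\|\le C\sqrt S,\qquad\|H_F\|\le\delta\sqrt S,$$
$$\|X_F^*AX_F-gI\|\le C\delta,\qquad\|Y'^*A^2Y'-gI\|\le C\delta.$$
The trace bound follows from Fact 1, because $\operatorname{tr}A$ is $C/S$-Lipschitz in $X_K$. The rest of the first line consists of standard Gaussian norm bounds.

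For the second line, fix a unit vector $v$ of the appropriate dimension. Then $X_Fv$ is standard Gaussian. Given $X_K$ and $\Sigma_{K\cup F}$, the vector $AY'v$ is centered Gaussian with covariance between $(1-\delta)A$ and $(1+\delta)A$. Bernstein's inequality controls both quadratic forms, with failure probability $2e^{-c\delta^2S}$. Nets of sizes $e^{Cf}$ and $e^{CM}$ give the operator norm bounds.

It follows that $\|AY\|\le\sqrt g+C\delta$, and
$$(AY)^*X_F=G+H_F^*(X_F^*AX_F-gI),\qquad G=Y'^*AX_F+gH_F^*.$$
Given $(A,Y')$, the columns of $G$ are independent centered Gaussians with covariance at least $(g+g^2-C\delta)I$. Except with probability $Ce^{-cMf}$, we therefore have $\|G\|_F^2\ge(g+g^2-C\delta)Mf$ and $\|H_F\|_F^2\le2Mf$. Thus
$$\|P_KX_F\|_F^2\ge\frac{\|(AY)^*X_F\|_F^2}{\|AY\|^2}\ge(1+g-C\delta)Mf.$$
Rescaling $\delta$ finishes the proof. ∎

### 3) Part (d)

Put $4\eta=-\Delta(x)/x$. By convexity, $\Phi(x)-\Phi(y)\ge(1+4\eta)(x-y)$ for $y\le x$, and $\beta\psi(g(x))\ge1+4\eta$. Let $F=J\setminus K$ and $f=|F|$. For any fixed $\kappa>0$, part (a) handles all $K$ with $f>\kappa S$.

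For $1\le f\le\kappa S$, consider the event
$$\|P_KX_F\|_F^2\ge(1+g(|K|/S)-\delta)Mf.$$
If $\delta$ and $\kappa$ are small, (5) bounds its probability for fresh columns by $N^{-(1+3\eta)f}$. The true law has density $e^{\imath(X_J)-\imath(X_K)}$ with respect to the law with fresh columns. So the probability that this event occurs while (d) fails for $K$ is at most $N^{-2\eta f}$.

By Lemma 1, the total failure probability is at most
$$\sum_{f\ge1}S^f\big(N^{-2\eta f}+Ce^{-cMf}\big)+Ce^{-cS}\sum_{f\le\kappa S}\binom Sf.$$
Decreasing $\kappa$ does not change $c$, so this tends to zero for small $\kappa$. ∎

## Appendix B: Proof of Theorem 1

### 1) Detection and running time

Work on the event of Proposition 1(a) and (b). Every subset of $\mathcal S$ passes the test, so $\mathcal S\in\mathcal L_S$.

Suppose $U\in\mathcal L_\ell$ has $k$ active members. Then
$$\imath(Q_U)-\imath(Q_{U\cap\mathcal S})\ge S\Lambda[\Phi(\ell/S)-\Phi(k/S)-3\delta_N].$$
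The number of $\ell$-sets with $k$ active members is at most
$$2^S\binom N{\ell-k}\le(2e)^Se^{(\ell-k)\Lambda}.$$
By (3), the expected number of them that satisfy the inequality is at most
$$\exp\{S\Lambda[\Delta(\ell/S)-\Delta(k/S)+o(1)]\}. \tag{13}$$

Concavity gives $\Delta(k/S)\ge\min\{0,\Delta(\ell/S)\}$, so the bracket is at most $E+o(1)$. By Markov's inequality, the lists have total size at most $e^{(E+o(1))S\Lambda}$ w.h.p. Each member costs $\mathrm{poly}(N)=e^{o(S\Lambda)}$ operations. Taking the pairs $(U,Q_U)$ as states gives a search receiver with $T=S$.

For $\ell=S$, the bracket in (13) is at most $(1-k/S)\Delta(1)+o(1)$, and $\Delta(1)<0$. So w.h.p. every member of $\mathcal L_S$ contains only $o(S)$ inactive devices.

### 2) Channel estimation

Put $\mathcal M=\mathcal S\setminus\hat{\mathcal S}$, $\mathcal F=\hat{\mathcal S}\setminus\mathcal S$ and $R=Y-Q\Theta^{\rm or}$. Then $\|R\|\le\|Y\|\le CS$ and $Q_{\mathcal S}^*R=\sigma^2\Theta^{\rm or}_{\mathcal S}$. The normal equations give
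$$(Q_{\hat{\mathcal S}}^*Q_{\hat{\mathcal S}}+\sigma^2I)(\hat\Theta-\Theta^{\rm or})_{\hat{\mathcal S}}=Q_{\hat{\mathcal S}}^*Q_{\mathcal M}\Theta^{\rm or}_{\mathcal M}+R',$$
where $R'$ equals $Q_{\mathcal F}^*R$ on the rows $\mathcal F$ and vanishes elsewhere. Hence
$$\|\hat\Theta-\Theta^{\rm or}\|_F\le C\|\Theta^{\rm or}_{\mathcal M}\|_F+C\|Q_{\mathcal F}^*R\|_F/\|R\|.$$

Fix candidate sets $\mathcal M\subseteq\mathcal S$ and $\mathcal F\subseteq\mathcal S^c$ of size at most $\delta S$. Given $(Q,\mathcal S)$, the posterior mean $\Theta^{\rm or}_{\mathcal M}$ is centered Gaussian with covariance at most $I$. The same is true of $Q_{\mathcal F}^*R/\|R\|$ given $(R,\mathcal S)$. There are at most $e^{\delta S\Lambda+CS}$ candidate sets. Gaussian concentration therefore bounds both norms by $C\sqrt{\delta SM}+C\sqrt S$, simultaneously and w.h.p. Letting $\delta\to0$ slowly proves (i).

### 3) The lower bound

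For $B\subseteq[N]$, let $\mathcal V(B)$ be the set of states reachable by reading only devices in $B$. It increases with $B$. For $J\subseteq[S]$, let $B_J=[N]\setminus\pi(J^c)$. Call $J$ *critical* for $v\in\mathcal V(B_J)$ if every derivation of $v$ within $B_J$ reads all of $\pi(J)$.

Let $W=e^{(E-\varepsilon)S\Lambda}$, and define two events:

- $\mathcal C_J$: $|\mathcal V(B_J)|\le W$, and $J$ is critical for some state of $\mathcal V(B_J)$.
- $\mathcal C_J'$: $J$ is critical for the best terminal state of $\mathcal V(B_J)$.

Both depend only on $(Y,X_J,Q^\emptyset,\pi)$. Let $\ell=|J|$. Under $\mathbb P^0$, condition on $Y$, on $B_J$ and on the signatures in $B_J$. This fixes $\mathcal V(B_J)$, while $\pi(J)$ remains a uniform $\ell$-subset of $B_J$. Choosing one derivation of each state, we obtain
$$\mathbb P^0(\mathcal C_J)\le W\Big(\frac T{N-S}\Big)^\ell,\qquad\mathbb P^0(\mathcal C'_J)\le\Big(\frac T{N-S}\Big)^\ell.$$
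Let $\mathcal A$ be the event of Proposition 1(a). By (2),
$$\mathbb P(\mathcal C_J\cap\mathcal A)\le We^{-S\Lambda[\Delta(\ell/S)-o(1)]},\qquad\mathbb P(\mathcal C'_J\cap\mathcal A)\le e^{-S\Lambda[\Delta(\ell/S)-o(1)]}.$$

Put $\ell_0=\lfloor x_0S\rfloor$, and take a union bound over all $J$ and all choices of the helper. W.h.p., no $\mathcal C_J$ with $|J|=\ell_0$ occurs, and no $\mathcal C'_J$ with $\varepsilon S\le|J|\le\ell_0$ occurs. Assume this, and assume that the cost is at most $W$.

For a reachable state $v$, define
$$m(v)=\min\{|J|:v\in\mathcal V(B_J)\}.$$
Every minimizer is critical for $v$, so no reachable state has $m(v)=\ell_0$. The initial state has $m=0$, and a read increases $m$ by at most one. Hence all reachable states have $m<\ell_0$.

Let $v$ be the output state and $J$ a minimizer for it. Since $\mathcal V(B_J)\subseteq\mathcal V([N])$, the state $v$ is also the best terminal state of $\mathcal V(B_J)$. So $\mathcal C_J'$ occurs, which forces $|J|<\varepsilon S$. All declared devices are read, so $\hat{\mathcal S}\subseteq B_J$. Therefore $|\hat{\mathcal S}\cap\mathcal S|\le|J|<\varepsilon S$.

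With joins, let $x_2$ attain $E_2$, and put $\ell_0=\lfloor x_2S\rfloor$ and $W=e^{(E_2-\varepsilon)S\Lambda}$. By concavity, $\Delta\ge E_2$ on $[x_2,2x_2]$. The union bound therefore excludes all values $\ell_0<m\le2\ell_0$. A join of $v'$ and $v''$ has $m\le m(v')+m(v'')$, so again every reachable state has $m\le\ell_0$. The rest is unchanged. ∎

## Appendix C: Proof of Theorem 2

For fixed $Y$ and a function $h$ of the book, define
$$c_J(h)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}h(Q^K),\qquad\text{so that}\qquad h(Q^K)=\sum_{J\subseteq K}c_J(h). \tag{14}$$
These are the coefficients of the multilinear polynomial $K\mapsto h(Q^K)$ on $\{0,1\}^S$. We call its degree the *planted degree* of $h$. The coefficient $c_J(h)$ depends only on $(Y,X_J,Q^\emptyset,\pi)$.

**Fact 2** (Tal [24]). *If a Boolean function $G$ has a circuit of depth $d$ and size at most $W$, with $W\ge2$, then its Fourier coefficients satisfy*
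$$\sum_{|U|\ge k}\hat G(U)^2\le C_de^{-k/\tau}\quad\text{for all }k,\qquad\tau=C_d(\log W)^{d-1}.$$

Let $W=e^{(E_2-\varepsilon)S\Lambda}$. Replace each AND or OR gate by the chain of its partial ANDs or ORs. This gives at most $W$ gates of fan-in at most two. Each computes a $\{0,1\}$-valued function $h$ that still has a circuit of depth $d$ and size at most $W$.

Under $\mathbb P^0$, the books $Q^K$ can be generated in another way. Draw two independent books and a uniform $z\in\{0,1\}^N$. Let $z_j$ choose which book supplies column $j$, and let planting flip $z_j$. Given $Y$ and the two books, every circuit input is a constant or a literal in $z$. So $h=G(z)$, with $G$ as in Fact 2.

Since $c_J(h)$ is an integer, for $\ell=|J|\ge1$,
$$\mathbb P^0\{c_J(h)\ne0\mid Y\}\le\mathbb E^0[c_J(h)^2\mid Y]=4^\ell\,\mathbb E\sum_{U\supseteq\pi(J)}\hat G(U)^2\le C_d\,\ell!\Big(\frac{4\tau}N\Big)^\ell.$$
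The last step uses $\mathbb P\{\pi(J)\subseteq U\}\le(|U|/N)^\ell$ and integrates the tail in Fact 2.

Both $\ell$ and $\tau$ are $N^{o(1)}$. Let $\mathcal A$ be the event of Proposition 1(c). By (2),
$$\mathbb P\{c_J(h)\neq0,\ \mathcal A\mid Y\}\le\exp\{-S\Lambda\Delta(\ell/S)+o(\ell\Lambda)\}. \tag{15}$$

Let $x_2$ attain $E_2$, and put $\ell_0=\lfloor x_2S\rfloor$. By (15) and a union bound over gates and sets, w.h.p. no gate has a nonzero coefficient with $\ell_0<|J|\le2\ell_0$. The inputs have planted degree at most one. A gate whose two inputs have planted degree at most $\ell_0$ has planted degree at most $2\ell_0$, and hence at most $\ell_0$. By induction, all gates have planted degree at most $\ell_0$.

For $1\le\ell\le\ell_0$, concavity bounds (15) by $N^{-\eta\ell}$ for some fixed $\eta>0$. There are only $N^{o(1)}$ output bits, and at most $S^\ell$ sets of size $\ell$. So w.h.p. every output bit has planted degree zero.

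The circuit then returns the same list on $Q$ as on $Q^\emptyset$. The latter list is independent of $\pi$, so it meets $\mathcal S$ with probability at most $S^2/N\to0$. This proves (i).

For (ii), use the tests (6) as inputs. Since $\Lambda\sim\log N$, w.h.p. no inactive device is flagged and some active device is. A constant-depth circuit of polynomial size outputs the first flagged index. ∎

## Appendix D: Proof of Theorem 3

### 1) The case $x<x_*$

By Proposition 1(c) and the convexity of $\Phi$, there is $\eta>0$ such that the event
$$\mathcal A=\{e^{\imath(X_J)}\le N^{(1-\eta)|J|}\text{ for all }|J|\le D\}$$
holds w.h.p. It depends only on $(X,Y)$. Call $Y$ *good* if $\mathbb P(\mathcal A|Y)\ge1/2$; this also holds w.h.p. The expectations in (16)–(18) and their derivations are conditional on $Y$.

Let $h$ have coordinate degree $D$ and take values in a Euclidean space. Write $\|h\|_0^2=\mathbb E|h(Q^\emptyset)|^2$ and $\|h\|_1^2=\mathbb E|h(Q)|^2$. In (14), $c_J(h)=0$ for $|J|>D$.

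Let $h=\sum_{|U|\le D}h^U$ be the orthogonal Efron–Stein decomposition over the columns. For $\ell=|J|$,
$$\mathbb E^0|c_J(h)|^2=2^\ell\sum_U\mathbb P\{\pi(J)\subseteq U\}\,\|h^U\|_0^2\le(2S/N)^\ell\|h\|_0^2. \tag{16}$$
For $\ell\le D$ and any function $w$ of $Q^\emptyset$, (2) and Cauchy–Schwarz give
$$\mathbb E\big[|c_J(h)|\,|w|\,1_{\mathcal A}\big]\le\big(N^{(1-\eta)\ell}\,\mathbb E^0|c_J(h)|^2\big)^{1/2}\|w\|_0. \tag{17}$$
Here we used $\mathbb E^0[e^{2\imath}1\{e^{\imath}\le b\}]\le b$ and the independence of $w$ and $X_J$.

Put $\rho_N=\sum_{\ell\ge1}S^\ell(4SN^{-\eta})^{\ell/2}$, which tends to zero. Take $w=h(Q^\emptyset)$ and sum (17) over nonempty $J$. Since $\mathcal A$ is independent of $Q^\emptyset$,
$$\|h\|_1\|h\|_0\ge\mathbb E\big[\operatorname{Re}\langle h(Q),h(Q^\emptyset)\rangle1_{\mathcal A}\big]\ge(\mathbb P(\mathcal A|Y)-\rho_N)\|h\|_0^2.$$
Thus $\|h\|_0\le3\|h\|_1$ for good $Y$ and large $N$.

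Now let $h_1,\dots,h_N$ have coordinate degree $D$, and put $R^2=S^{-1}\sum_j\|h_j\|_0^2$. Given $\pi_1$, at least $\ell-1$ of the positions $\pi(J)$ are still uniform among the other $N-1$. Repeating (16) gives, for $\ell\ge1$,
$$\mathbb E^0|c_J(h_{\pi_1})|^2\le2^\ell\Big(\frac{2S}N\Big)^{\ell-1}\frac{SR^2}N\le\Big(\frac{4S}N\Big)^\ell R^2.$$
For $\ell=0$, the left side equals $SR^2/N$. The argument for (17), with $w=1$, yields
$$\mathbb E\big[|h_{\pi_1}(Q)|1_{\mathcal A}\big]\le\big(\sqrt{S/N}+\rho_N\big)R. \tag{18}$$

Take $h_j=\hat a_j$ and remove the conditioning. We may assume $\mathbb E\|\hat a-a\|^2\le S$, the error of the zero estimator. Then $\mathbb E\|\hat a\|^2\le4S$, so $\mathbb E[R^2\,1\{Y\text{ good}\}]\le36$. By (18), $\hat a_{\pi_1}\to0$ in probability. By exchangeability,
$$\mathbb E\|\hat a-a\|^2\ge S\,\mathbb E|1-\hat a_{\pi_1}|^2\ge(1-o(1))S.$$
For the channel, apply the same argument to the rows of $\hat\Theta/\sqrt M$. Row $\pi_1$ of $\Theta/\sqrt M$ has norm tending to one in probability, and the claim follows.

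### 2) The case $x>x_*$

Decreasing $D$ if necessary, assume $D=\lfloor xS\rfloor$ with $x_*<x<1$. Take $\eta$ from Proposition 1(d). Call a $D$-set $U\subseteq[N]$ *certified* if
$$\imath(Q_U)-\imath(Q_V)\ge(1+\eta)|U\setminus V|\log N\qquad\text{for all }V\subseteq U.$$
Define
$$\hat a_j=\binom{S-1}{D-1}^{-1}\#\{\text{certified }U\ni j\}.$$
This estimator has coordinate degree $D$. Write $\hat a=a'+a''$, where $a'$ counts the sets $U\subseteq\mathcal S$.

For inactive $j$, $a'_j=0$. For active $j$, $a'_j$ lies in $[0,1]$, and its mean tends to one by (d) and exchangeability. So $\mathbb E\|a'-a\|^2=o(S)$.

Let $\Xi$ be the number of certified sets not contained in $\mathcal S$. Then
$$\|a''\|\le\sum_ja''_j=S\,\Xi\Big/\binom SD.$$
Consider a set $U$ with $f\ge1$ inactive members, and a set $U'$ with $f'\ge0$ members outside $\mathcal S\cup U$. Two applications of (3) show that both are certified with probability at most $N^{-(1+\eta)(f+f')}$. The number of such pairs is at most
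$$\binom S{D-f}N^f\binom{S+f}{D-f'}N^{f'}\le\binom SD^2(2S^2N)^{f+f'}.$$
Therefore
$$\mathbb E\|a''\|^2\le S^2\sum_{f\ge1,\ f'\ge0}(2S^2N^{-\eta})^{f+f'}\to0,$$
and $\mathbb E\|\hat a-a\|^2=o(S)$. ∎
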